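\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{lemma}[Thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Short proofs for rare migration]{Short proofs of the growth-rate bounds for populations with rare migration or diapause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population living at finitely many connected sites in an i.i.d.\ environment, with migration at a small rate $\epsilon$, is described by a product of nearly diagonal random matrices. Steinsaltz and Tuljapurkar showed, under Gaussian-type tail assumptions, that migration raises the long-term growth rate by an amount of order $1/\log\epsilon^{-1}$ when two sites with different fluctuations tie for the best mean log growth rate. When the best site is unique they placed the increase between two powers of $\epsilon$.

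We give short elementary proofs of both theorems. The logarithmic upper bound follows from a one-step inequality for a quadratic potential, the power upper bound from a geometric series, and both lower bounds from one renewal inequality. The first theorem now needs only second moments of the logarithms. For the second we assume also that the matrix entries, divided by the growth factor at the best site, have finite means, and we obtain the exact exponent.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Biological motivation}
In a fluctuating environment even a poor site will sometimes enjoy a long run of good years. A population that sends out a few migrants can profit from such runs, and the question is whether the profit exceeds the cost of migrating. The same question arises for diapause, where a rare delay in development moves an individual from one cohort to another.

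Steinsaltz and Tuljapurkar \cite{ST15} addressed this with two theorems. If the best mean growth rate is shared, the gain from migration at rate $\epsilon$ is generically of order $1/\log\epsilon^{-1}$. If it is not, the gain lies between two powers of $\epsilon$. Their proofs estimate the largest contribution among exponentially many ancestral paths. For equal rates they use Orlicz norms, chaining, packing numbers and Donsker's theorem. For distinct rates they count sequences of excursions and then carry out a long optimization in three parameters. The later versions \cite{ST18a,ST18b} keep the approach through maxima over paths, and Gaussian or sub-Gaussian hypotheses for the upper bounds. (The explicit constant added to the lower bound in \cite{ST18b} is not pursued here.)

More is known for the $2\times2$ transfer matrices of the random field Ising chain. The power law predicted by Derrida and Hilhorst \cite{DH83} was proved, under regularity assumptions, by Genovese, Giacomin and Greenblatt \cite{GGG17}, and Havret \cite{H18} treated the regular part of the expansion. Sharp asymptotics for equal rates appear in \cite{GG22,C24,CGGH25}; Collin \cite{C24} needs only polynomial moments, and works by coarse graining and comparison with a solvable continuum model. These results are finer than ours, but concern two sites.

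Here we prove both theorems of \cite{ST15}, for any number of sites, without estimating a maximum over paths. The only limit theorems used are the law of large numbers, the central limit theorem, and Kingman's theorem for the existence of the growth rate.

The ingredients have precedents. Excursions, and the idea of trying one excursion in each block of time, come from \cite{ST15}; we allow the block to end at a stopping time. Fractional moments are a standard tool for disordered systems \cite{AM93,DGLT09}; we let the order of the moment depend on the excursion. The change of measure in section \ref{sec:distinctLB} is that of the Cram\'er--Lundberg ruin estimate \cite{F71}. The potential in section \ref{sec:equalUB} is the quadratic smoothing of the maximum function known in optimization \cite{N05}, and we use it much as potentials are used to bound regret in sequential prediction \cite{CL06}.

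\subsection{The model: Migration}\label{sec:model}
Let $d\ge2$, and let $(D_t,A_t)_{t\ge1}$ be i.i.d.\ pairs of $d\times d$ matrices indexed by the sites $0,\dots,d-1$. The matrix $D_t$ is diagonal, with entries $\exp X_t^{(i)}$. The matrix $A_t$ is nonnegative with zero diagonal, and may depend on $D_t$. We label the sites so that $\mu_i:=\E X_t^{(i)}$ is largest at $i=0$, and put
$$
\tX_t^{(j)}:=X_t^{(j)}-X_t^{(0)},\qquad \tmu^{(j)}:=\mu_0-\mu_j\ge0,\qquad B_t:=\e^{-X_t^{(0)}}A_t .
$$
The \emph{migration graph} $\M$ has an edge $i\to j$ when $\P\{A_t(j,i)>0\}>0$, and is assumed strongly connected. (This is the convention of \cite{ST18b}. It includes that of \cite{ST15}, where edges satisfy a stronger condition and the other entries are treated as zero.) For $j\ne0$ let $\kappa_j\ge2$ be the number of edges in a shortest closed walk through $0$ and $j$.

Given a fixed diagonal penalty matrix $\Delta$, with entries $\Delta_i$, set
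$$
D_t(\epsilon):=\e^{\epsilon\Delta}D_t+\epsilon A_t,\qquad
a(\epsilon):=\lim_{T\to\infty}T^{-1}\log\bigl(D_T(\epsilon)\cdots D_1(\epsilon)\bigr)(0,0).
$$
Thus $a(0)=\mu_0$. We separate the penalty at the best site from the \emph{gain}
$$
g(\epsilon):=a(\epsilon)-a(0)-\epsilon\Delta_0 .
$$
Throughout, $0<\epsilon<1$ and $L:=\log\epsilon^{-1}$. Constants may depend on the law of $(D_t,A_t)$ and on $\Delta$, but not on $\epsilon$.

\subsection{A variation: Diapause}
Now let the indices be age classes, counted modulo $d$. Let $M_t$ be i.i.d.\ matrices whose only nonzero entries are the survival and birth rates $M_t(i+1,i)=\exp Y_t^{(i)}$, where the $Y_t^{(i)}$ have finite variance. Let $A\ne0$ be a fixed nonnegative diagonal matrix. In this setting $a(\epsilon)$ denotes the growth rate of the products of $\e^{\epsilon\Delta}M_t+\epsilon A$, with $T$ running through multiples of $d$.

\subsection{Moment assumptions}
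In the migration model we always assume that
\begin{equation}\label{E:A}
\E\bigl[(X_t^{(i)})^2\bigr]<\infty\quad\text{and}\quad\E\bigl[(\log_+A_t(j,i))^2\bigr]<\infty\qquad\text{for all }i,j.
\end{equation}
Write $\phi_j(\theta):=\E\exp(\theta\tX_t^{(j)})$. For distinct rates we will also assume that
\begin{equation}\label{E:B}
\phi_j(1)<\infty\quad\text{and}\quad\E B_t(j,i)<\infty\qquad\text{for all }i,j.
\end{equation}
Both conditions follow from those of \cite{ST15}, where $X_t^{(0)}$, $\tX_t^{(j)}$ and $\log_+A_t(j,i)-X_t^{(0)}$ are sub-Gaussian.

\subsection{Main results}
\subsubsection{A tie for the best average growth rate}
\begin{Thm}\label{T:equal}
Under \eqref{E:A},
$$
\limsup_{\epsilon\downarrow0}\,(\log\epsilon^{-1})\bigl(a(\epsilon)-a(0)\bigr)<\infty .
$$
If moreover some site $j$ has $\tmu^{(j)}=0$ and $\Var\tX_t^{(j)}>0$, then
$$
\liminf_{\epsilon\downarrow0}\,(\log\epsilon^{-1})\bigl(a(\epsilon)-a(0)\bigr)>0 .
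$$
\end{Thm}

This is the equal-rates theorem of \cite{ST15} without its sub-Gaussian hypothesis. The slower convergence contemplated there for heavy tails cannot occur while \eqref{E:A} holds.

\subsubsection{Rare diapause}
\begin{Cor}\label{C:diapause}
In the diapause model, suppose that $\Var(Y_t^{(i+1)}-Y_t^{(i)})>0$ for some $i$. Then both conclusions of Theorem \ref{T:equal} hold.
\end{Cor}

The corollary in \cite{ST15} asks only that $M_t$ be random, which is slightly too little. If $\Delta=0$ and $M_t=s_tM$, with $M$ fixed and $s_t\in[\frac12,1]$ random, then $M_t+\epsilon A\le s_t(M+2\epsilon A)$. The Perron eigenvalue of $M$ is simple, so the increase is only $O(\epsilon)$. Scalar multiples of a fixed matrix are the only case that our hypothesis excludes.

\subsubsection{Distinct growth rates}
\begin{Thm}\label{T:distinct}
Assume \eqref{E:A}, \eqref{E:B}, and $\tmu^{(j)}>0$ for all $j\ne0$. Let $\gamma>0$.
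\begin{enumerate}
\item[(i)] If every $j\ne0$ has $\gamma\le\kappa_j$ and $\phi_j(\gamma/\kappa_j)<1$, then there is $C$ such that $g(\epsilon)\le C\epsilon^\gamma$ for all small $\epsilon$.
\item[(ii)] If some $j\ne0$ has $\gamma\ge\kappa_j$ or $\phi_j(\gamma/\kappa_j)\ge1$, then there is $c>0$ such that $g(\epsilon)\ge c\epsilon^\gamma$ for all small $\epsilon$.
\end{enumerate}
\end{Thm}

On $[0,1]$ the function $\phi_j$ is continuous and strictly convex, with $\phi_j(0)=1$ and $\phi_j'(0+)=-\tmu^{(j)}<0$. Put
$$
\theta_j:=\max\{\theta\in[0,1]:\phi_j(\theta)\le1\},\qquad\beta:=\min_{j\ne0}\kappa_j\theta_j>0 .
$$
Then (i) applies to every $\gamma<\beta$ and (ii) to $\gamma=\beta$, so that
\begin{equation}\label{E:exponent}
\lim_{\epsilon\downarrow0}\frac{\log g(\epsilon)}{\log\epsilon}=\beta .
\end{equation}

Let us check that Theorem \ref{T:distinct} contains the distinct-rates theorem of \cite{ST15}. The two tail conditions assumed there, on the log moment generating function of the centered variable $\tX_t^{(j)}+\tmu^{(j)}$ and on its Legendre transform, give
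$$
\lambda x-\frac{x^2}{2\tau_*^{(j)}}\;\le\;\log\phi_j(\lambda)+\lambda\tmu^{(j)}\;\le\;\frac{\tau^{(j)}\lambda^2}{2}\qquad(\lambda,x>0).
$$
With $\rho^{(j)}:=\tmu^{(j)}/\tau^{(j)}$ and $\rho_*^{(j)}:=\tmu^{(j)}/\tau_*^{(j)}$, the exponents of that theorem are
$$
\gamma_-:=\min_{j\ne0}\frac{2\kappa_j\rho^{(j)}}{1+2\rho^{(j)}},\qquad\gamma_+:=\min_{j\ne0}2\kappa_j\rho_*^{(j)} .
$$
The right-hand inequality gives $\phi_j<1$ on $(0,2\rho^{(j)})$, so (i) applies to $\gamma_-$. The left-hand one, at $\lambda=2\rho_*^{(j)}$ and $x=2\tmu^{(j)}$, gives $\phi_j(2\rho_*^{(j)})\ge1$. So (ii) applies to $\gamma_+$ when it is finite; otherwise we read $\epsilon^{\gamma_+}$ as $0$. Hence for small $\epsilon$
$$
c\,\epsilon^{\gamma_+}\le a(\epsilon)-a(0)-\epsilon\Delta_0\le C\epsilon^{\gamma_-}.
$$
For $\Delta_0=0$ these are the bounds of \cite{ST15}, with a logarithmic factor removed from the upper one. For $\Delta_0<0$ the three remaining assertions follow: the upper bound on $a(\epsilon)-a(0)$ persists, the lower bound persists if $\gamma_+<1$, and $a'(0)=\Delta_0$ if $\gamma_->1$. (The derivative is misprinted there as $-\Delta_0$.)

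\section{Excursion bounds}\label{sec:excursions}
We measure growth relative to site $0$. Let
$$
G_t:=\e^{-X_t^{(0)}-\epsilon\Delta_0}D_t(\epsilon),\qquad \tD_t:=\e^{-X_t^{(0)}}D_t,\qquad\delta:=2\max_i|\Delta_i| .
$$
Then $G_t(0,0)=1$ and, entry by entry,
\begin{equation}\label{E:G}
\e^{-\epsilon\delta}(\tD_t+\epsilon B_t)\le G_t\le\e^{\epsilon\delta}(\tD_t+\epsilon B_t).
\end{equation}
Put $Z_T:=(G_T\cdots G_1)(0,0)$. The $(0,0)$ entry is supermultiplicative on nonnegative matrices, and $1\le Z_T\le\prod_{t\le T}\|G_t\|$, where the norm is the largest row sum and $\E\log\|G_t\|<\infty$. By Kingman's subadditive ergodic theorem \cite{K68}, $T^{-1}\log Z_T$ converges to a constant almost surely and in $L^1$. Thus $a(\epsilon)$ exists, and
\begin{equation}\label{E:g}
g(\epsilon)=\lim_{T\to\infty}T^{-1}\log Z_T=\lim_{T\to\infty}T^{-1}\E\log Z_T .
\end{equation}

Note that $Z_T$ is the sum of the weights $\prod_{t=1}^TG_t(i_t,i_{t-1})$ of all paths with $i_0=i_T=0$. An \emph{excursion} is a path $\ee=(e_0,\dots,e_n)$, $n\ge2$, that is at $0$ exactly at its two ends, and each of whose steps is either a \emph{stay} ($e_s=e_{s-1}$) or a \emph{jump} along an edge of $\M$. Its weight when started at time $t$ is $w_t(\ee):=\prod_{s=1}^nG_{t+s}(e_s,e_{s-1})$.

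\begin{lemma}\label{L:upper}
$g(\epsilon)\le\sum_{\ee}\E\log(1+w_0(\ee))$, the sum being over all excursions.
\end{lemma}

\begin{proof}
A path contributing to $Z_T$ is determined by its excursions and their starting times. Since $G_t(0,0)=1$, its weight is the product of theirs. Expanding the product therefore shows that
$$
Z_T\le\prod_{t=0}^{T-1}\prod_{\ee}\bigl(1+w_t(\ee)\bigr).
$$
Take logarithms and expectations, and use \eqref{E:g}.
\end{proof}

\begin{lemma}\label{L:lower}
Fix $j\ne0$, and write $\kappa:=\kappa_j$ and $S_n:=\tX_1^{(j)}+\dots+\tX_n^{(j)}$. There is $c_0>0$ such that for every $\epsilon$, and every stopping time $N$ of $(S_n)$ with $0\le N\le1/\epsilon$,
$$
g(\epsilon)\ge c_0\,\frac{\E\log(1+\epsilon^\kappa\e^{S_N})}{\kappa+\E N}.
$$
\end{lemma}

\begin{proof}
Fix a closed walk of length $\kappa$ from $0$ through $j$. A \emph{trial} follows this walk to $j$, stays there until the rule $N$, applied to the values of $\tX^{(j)}$ during the stay, says to stop, and then completes the walk. It lasts $\kappa+N$ steps. Write $S_N$ for the sum over the stay. By \eqref{E:G} and $\epsilon N\le1$, the weight $W$ of the trial satisfies
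$$
W\ge U\epsilon^\kappa\e^{S_N},\qquad U:=\min\bigl\{1,\e^{-\delta(\kappa+1)}\Pi\bigr\},
$$
where $\Pi$ is the product of the entries of $B$ met at the $\kappa$ jumps. By the strong Markov property these entries have their original laws, and are independent of each other and of $(N,S_N)$. So $c_0:=\E U$ is positive and does not depend on $\epsilon$ or $N$. Concavity gives $\log(1+Ux)\ge U\log(1+x)$ for $x\ge0$, whence
$$
\E\log(1+W)\ge c_0\,\E\log(1+\epsilon^\kappa\e^{S_N}).
$$

Run trials one after another. Their weights $W_\ell$ and durations form i.i.d.\ pairs, again by the strong Markov property. During each trial a path may either follow it or remain at $0$. If the $n$th trial ends at time $T_n$, then $Z_{T_n}\ge\prod_{\ell\le n}(1+W_\ell)$. By \eqref{E:g} and the law of large numbers, $g(\epsilon)\ge\E\log(1+W)/(\kappa+\E N)$.
\end{proof}

\section{Distinct growth rates}
\subsection{Proof of the upper bound}
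We prove Theorem \ref{T:distinct}(i). For $w\ge0$ and $0<\theta\le1$ we have $(1+w)^\theta\le1+w^\theta$, and so
\begin{equation}\label{E:frac}
\log(1+w)\le w^\theta/\theta .
\end{equation}
Let $K:=\max_{j\ne0}\kappa_j$ and $q:=\max_{j\ne0}\phi_j(\gamma/\kappa_j)<1$, and fix $r\in(q^{1/K},1)$. To an excursion with $k$ jumps we apply \eqref{E:frac} with
$$
\theta:=\gamma/\min\{k,K\}.
$$
Any site $j\ne0$ that it visits has $\kappa_j\le\min\{k,K\}$. Hence $\theta\le\gamma/\kappa_j\le1$, and Jensen's inequality gives $\phi_j(\theta)\le q^{\theta\kappa_j/\gamma}\le q^{1/K}$.

The expectation $\E[w_0(\ee)^\theta]$ factors over the steps. By \eqref{E:G}, each stay contributes at most $\e^{\epsilon\delta}q^{1/K}$, which is less than $r$ for small $\epsilon$. Each jump contributes at most $C_1\epsilon^\theta$, where $C_1:=\e^\delta(1+\max_{i,j}\E B_t(j,i))$. An excursion with $k$ jumps is specified by $k-1$ successive sites and the number of stays at each. Summing over these in Lemma \ref{L:upper} gives
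$$
g(\epsilon)\le\frac K\gamma\sum_{k\ge2}C_2^k\,\epsilon^{\gamma\max\{1,k/K\}},\qquad C_2:=\frac{C_1d}{1-r}.
$$
The terms with $k\le K$ are constant multiples of $\epsilon^\gamma$. Once $C_2\epsilon^{\gamma/K}\le\frac12$, the others add up to at most $C_2^K\epsilon^\gamma$. \qed

\subsection{Proof of the lower bound}\label{sec:distinctLB}
We prove Theorem \ref{T:distinct}(ii) by applying Lemma \ref{L:lower} at the given site $j$, which we drop from the notation. If $\gamma\ge\kappa$, the choice $N=0$ suffices.

Otherwise $\phi(\gamma/\kappa)\ge1$, so $\phi(\alpha)=1$ for some $0<\alpha\le\gamma/\kappa<1$. Let $\Q$ be the law under which the steps of $(S_n)$ are i.i.d.\ with distribution $\e^{\alpha y}\P\{\tX\in dy\}$. By strict convexity their mean $\phi'(\alpha)$ is positive, and $r:=\phi(\alpha/2)<1$. The mean is finite because $\alpha<1$. Markov's inequality gives
\begin{equation}\label{E:chernoff}
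\P\{S_n\ge-x\}\le\e^{\alpha x/2}r^n,\qquad\Q\{S_n\le x\}\le\e^{\alpha x/2}r^n .
\end{equation}

Put $b:=\kappa L$ and $\nu:=\min\{n:S_n>b\}$. Under $\Q$ the expected number of visits to any interval of length $1$ is at most $H:=\sum_{n\ge0}\Q\{S_n\le1\}<\infty$, as one sees by restarting the walk at its first visit. For $x\ge1$, conditioning on $\tX_{n+1}$ therefore yields
$$
\Q\{S_\nu>b+x\}\le\sum_{n\ge0}\Q\{b+x-\tX_{n+1}<S_n\le b\}\le H\,\E_\Q[\tX;\,\tX>x].
$$
Fix $x$, independently of $\epsilon$, so large that this bound and $\Q\{\inf_nS_n<-x\}$ are both at most $\frac14$. Since $\epsilon b\to0$, the law of large numbers also gives $\Q\{\nu>1/\epsilon\}\le\frac14$ for small $\epsilon$.

Let $N$ be the smaller of $\lfloor1/\epsilon\rfloor$ and the first exit time from $[-x,b]$. Outside the three events just bounded, $F:=\{b<S_N\le b+x\}$ occurs. Thus
$$
\P(F)=\E_\Q[\e^{-\alpha S_N};F]\ge\tfrac14\e^{-\alpha x}\epsilon^{\kappa\alpha}\ge\tfrac14\e^{-\alpha x}\epsilon^\gamma .
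$$
On $F$ we have $\log(1+\epsilon^\kappa\e^{S_N})\ge\log2$. By \eqref{E:chernoff}, $\E N\le\sum_{n\ge0}\P\{S_n\ge-x\}$ is bounded independently of $\epsilon$. Lemma \ref{L:lower} now gives $g(\epsilon)\ge c\epsilon^\gamma$. \qed

\section{Equal rates}
Since $\epsilon L\to0$, it is enough to prove Theorem \ref{T:equal} with $g(\epsilon)$ in place of $a(\epsilon)-a(0)$.

\subsection{Proof of the lower bound}
For small $\epsilon$ we may take $N=\lceil L^2\rceil$ in Lemma \ref{L:lower}. The steps of $(S_n)$ have mean zero and positive finite variance, so by the central limit theorem $\P\{S_N\ge(\kappa+1)L\}$ tends to some $p>0$. On this event $\log(1+\epsilon^\kappa\e^{S_N})\ge L$. Hence $\liminf Lg(\epsilon)\ge c_0p$. \qed

\subsection{Proof of the upper bound}\label{sec:equalUB}
We measure the population by a smoothed maximum that ignores the sites lying far below the largest. These are typically the only sites at which immigration is noticeable. For $h>0$ and a vector $v$ with positive entries, define
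$$
V(v):=\min_{m\in\R}\Bigl\{m+\frac1{2h}\sum_i(\log v_i-m)_+^2\Bigr\}.
$$
The expression in braces is differentiable in $m$, and tends to $+\infty$ as $m\to\pm\infty$. At the minimizing $m$, the numbers $u_i:=(\log v_i-m)_+$ therefore satisfy $\sum_iu_i=h$. In particular
\begin{equation}\label{E:level}
\log v_i\le m+u_i\le m+h\le V(v)+h\qquad\text{for all }i.
\end{equation}

Consider one time step, omitting the index $t$. Put
$$
\zeta_i:=\tX^{(i)}+\tmu^{(i)},\qquad\Gamma:=\max_i\e^{-\zeta_i}\sum_kB(i,k),\qquad\eta:=\epsilon\delta+\log(1+\epsilon\e^h\Gamma).
$$
Then $\E\zeta_i=0$ and $\zeta_i\ge\tX^{(i)}$, and by \eqref{E:A} both $\zeta_i$ and $\log_+\Gamma$ are square integrable. From \eqref{E:G}, \eqref{E:level} and $u_i\ge0$,
\begin{equation}\label{E:step}
(Gv)_i\le\e^{\epsilon\delta+\zeta_i}\bigl(\e^{m+u_i}+\epsilon\Gamma\e^{m+h}\bigr)\le\e^{m+\eta+u_i+\zeta_i}.
\end{equation}
Using $m+\eta$ as a candidate in the minimum that defines $V(Gv)$, we get
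$$
V(Gv)\le m+\eta+\frac1{2h}\sum_i(u_i+\zeta_i)^2
=V(v)+\eta+\frac1h\sum_iu_i\zeta_i+\frac1{2h}\sum_i\zeta_i^2 .
$$

Sum this inequality along the sequence $v(t):=G_t\cdots G_1\mathbf 1$, where $\mathbf 1$ is the vector of ones. At each step the $u_i$ are bounded and determined by the past, so the terms $u_i\zeta_i$ have mean zero. Also $\log Z_T\le\log v_0(T)\le V(v(T))+h$ by \eqref{E:level}. Thus \eqref{E:g} gives
\begin{equation}\label{E:main}
g(\epsilon)\le\E\eta+\frac1{2h}\sum_i\E\zeta_i^2 .
\end{equation}
Take $h=L/2$. Since $(y-L/4)_+\le y_+^2/L$ for all $y$,
$$
\log(1+\epsilon^{1/2}\Gamma)\le\epsilon^{1/4}+(\log\Gamma-L/4)_+\le\epsilon^{1/4}+(\log_+\Gamma)^2/L .
$$
We conclude that
$$
g(\epsilon)\le\frac1L\Bigl(\sum_i\Var\tX^{(i)}+\E(\log_+\Gamma)^2\Bigr)+\epsilon^{1/4}+\epsilon\delta ,
$$
which completes the proof of Theorem \ref{T:equal}. \qed

This argument used only \eqref{E:A}, \eqref{E:G} and \eqref{E:g}. It therefore remains valid if $A_t$ has nonnegative entries on its diagonal.

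\subsection{Proof of Corollary \ref{C:diapause}}
Removing $\Delta$ changes each matrix entry by a factor between $\e^{-\epsilon\delta}$ and $\e^{\epsilon\delta}$, and so changes $a(\epsilon)$ by $O(\epsilon)$. We may thus take $\Delta=0$. Group the matrices into blocks of $d$, and expand
$$
(M_d+\epsilon A)\cdots(M_1+\epsilon A)=D+\epsilon A^{[1]}+\dots+\epsilon^dA^{[d]} .
$$
This lies between $D+\epsilon A^{[1]}$ and $D+\epsilon\sum_kA^{[k]}$, both of which satisfy \eqref{E:A}. The matrix $D$ is diagonal, with log entries $X^{(i)}=\sum_{s=1}^dY_s^{(i+s-1)}$. These have a common mean, and
$$
\Var(X^{(1)}-X^{(0)})=\sum_i\Var(Y_1^{(i+1)}-Y_1^{(i)})>0 .
$$
A path that advances $d-1$ times visits every class, so it can pause once in a class where $A$ is positive. Hence $A^{[1]}$ is positive exactly at the entries $(i-1,i)$, and its graph is strongly connected. Apply the lower bound of Theorem \ref{T:equal} to the smaller matrix, and section \ref{sec:equalUB} to the larger. \qed

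\section{Examples}
\subsection{Two sites with equal rates}
Inequality \eqref{E:step} is unchanged if we subtract $\bar\zeta:=d^{-1}\sum_i\zeta_i$ from each $\zeta_i$ in its last exponent and add it to $\eta$. So \eqref{E:main} holds with $\zeta_i-\bar\zeta$ in place of $\zeta_i$. Take $h=(1-2s)L$, with $0<s<\frac12$. Then $\E\eta\le\epsilon\delta+\epsilon^s+\E(\log\Gamma-sL)_+$, which is $o(1/L)$ by square integrability. Letting $s\downarrow0$, we find that under \eqref{E:A}
$$
\limsup_{\epsilon\downarrow0}Lg(\epsilon)\le\tfrac12\sum_i\Var(\zeta_i-\bar\zeta).
$$
For $d=2$ the right side is $\frac14\Var\tX_t^{(1)}$. This is the exact constant obtained for the Ising chain in \cite{C24}, so in that case the potential loses nothing to first order.

\subsection{A unique best site}
Assume the hypotheses of Theorem \ref{T:distinct}. If $\tX_t^{(j)}$ is Gaussian, then $\theta_j=\min\{1,2\tmu^{(j)}/\Var\tX_t^{(j)}\}$. In the three such examples simulated in \cite{ST15}, the exponent was located in $[1/3,\,0.4]$, $[0.5,\,0.6]$ and $[2/11,\,0.2]$. By \eqref{E:exponent} it equals the right endpoint in each case, in keeping with those simulations.

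It is asked in \cite{ST15} whether light tails make the gain vanish faster than any power of $\epsilon$. They do not, since $\beta\le\min_j\kappa_j$.

Finally, suppose $\Delta_0<0$. If $\phi_j(1/\kappa_j)>1$ for some $j\ne0$, then $\beta<1$, and sufficiently rare migration raises the growth rate in spite of its cost. If $\phi_j(1/\kappa_j)<1$ for all $j\ne0$, then $\beta>1$, and sufficiently rare migration lowers it.

\end{document}
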